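\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{On the sharpness of the balanced truncation error bound:\\
a short proof for SISO systems with equal truncated signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Hinf$ error of balanced truncation is at most twice the sum of the distinct
Hankel singular values that are discarded. Reiter, Damm, Embree, and Gugercin
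showed that, for an asymptotically stable, minimal, single-input, single-output
system, this bound is an equality if all discarded states have the same sign
parameter, and that the discarded values are then simple. We give a short,
self-contained proof of their theorem. It assumes neither the error bound nor the
stability of the reduced model. Under the hypotheses of the theorem, both follow,
together with the equality, from one row of a Lyapunov equation written for the
resolvent.
\end{abstract}

\section{Introduction}

Balanced truncation~\cite{MR76,Moo81} approximates an asymptotically stable linear
system by deleting the states that belong to its smallest Hankel singular values.
If the cut falls between two different values, the reduced model is asymptotically
stable~\cite{PS82}, and its $\Hinf$ error is at most twice the sum of the distinct
values deleted~\cite{Enn84,Glo84}. For single-input, single-output (SISO) systems
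that are state-space symmetric, the error equals this bound~\cite{LST98}. Reiter,
Damm, Embree, and Gugercin~\cite[Thm.~3.1]{RDEG} proved that much less symmetry is
enough. Each balanced state of a minimal SISO system carries a \emph{sign
parameter}, and equality holds as soon as the deleted states all have the same
sign.

The earlier proofs that we know have three separate parts. The stability theorem of
Pernebo and Silverman shows that the reduced model can be evaluated on the
imaginary axis. The theorem of Enns bounds the error from above. A third
computation shows that the bound is reached at frequency zero. In~\cite{RDEG} this
computation uses a block factorization. It can also be done with a trace formula,
along the lines of~\cite{MBF14,OR15}; see Remark~\ref{rem:earlier}. In either case
most of the work lies in the two quoted theorems.

This paper replaces all three parts by one calculation. Delete only the last state,
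and suppose that its Hankel singular value $h$ is simple and its sign is
$\varepsilon$. At any frequency, the error turns out to be
\[
 \varepsilon\,\frac{\xi^2}{\rho},\qquad\text{where}\qquad |\xi|^2=2h\re\rho .
\]
Here $\rho$ is the last diagonal entry of the resolvent and $\xi$ is the frequency
response of the last state. The error is thus at most $2h$ in modulus. It equals
$2\varepsilon h$ at frequency zero, where $\xi$ and $\rho$ are real. The fact that
$\rho\ne0$ yields the stability of the reduced model. Adding these one-state errors
proves the theorem in full, with arbitrary signs and multiplicities among the
retained states.

Section~\ref{sec:setup} fixes notation and recalls the sign parameters.
Section~\ref{sec:main} gives the proof and compares it with earlier work, then
presents two examples and the corresponding result for singular perturbation
approximation. Section~\ref{sec:conc} summarizes.

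\section{Balanced truncation and its sign parameters}\label{sec:setup}

Let $(A,b,c,d)$, with $A\in\R^{n\times n}$, $b\in\R^{n\times1}$,
$c\in\R^{1\times n}$, and $d\in\R$, be a minimal realization of
\[
 G(s)=c(sI-A)^{-1}b+d .
\]
We take $A$ to be \emph{stable}, meaning that its eigenvalues have negative real
parts, and write $\|G\|_{\Hinf}=\sup_{\omega\in\R}|G(\ii\omega)|$. The realization
is \emph{balanced} if
\begin{equation}\label{eq:lyap}
 A\Sigma+\Sigma A^\top+bb^\top=0,\qquad A^\top\Sigma+\Sigma A+c^\top c=0,
\end{equation}
where $\Sigma=\diag(\sigma_1I_{m_1},\dots,\sigma_qI_{m_q})$ and
$\sigma_1>\dots>\sigma_q>0$. The $\sigma_j$ are the \emph{Hankel singular values}.
It is convenient to list them with multiplicity as well:
\[
 \Sigma=\diag(h_1,\dots,h_n),\qquad h_1\ge\dots\ge h_n>0 .
\]
For $1\le m\le n$, let $A^{(m)}$, $b^{(m)}$, $c^{(m)}$, and $\Sigma^{(m)}$ be the
leading sections of order $m$, and set
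\[
 G_m(s)=c^{(m)}\bigl(sI-A^{(m)}\bigr)^{-1}b^{(m)}+d .
\]
Fix $1\le k<q$ and put $r=m_1+\dots+m_k$, so that $h_r>h_{r+1}$. Then $G_r$ is the
order-$r$ \emph{balanced truncation} of $G=G_n$.

\subsection{Sign-symmetric balanced realizations}

The balanced realization can be chosen so that
\begin{equation}\label{eq:form}
 A\Sigma+\Sigma A^\top+bb^\top=0,\qquad A^\top=SAS,\qquad c=b^\top S,
\end{equation}
with $S=\diag(s_1,\dots,s_n)$ and $s_j\in\{\pm1\}$; see~\cite{WK83,Obe87}. This
form defines the \emph{sign parameters} $s_j$, and the theorem of~\cite{RDEG} is
stated in terms of it. Because $\Sigma$ and $S$ are diagonal, \emph{the leading
sections of every order also satisfy~\eqref{eq:form}}.

\begin{remark}
The existence of the form~\eqref{eq:form} belongs to the statement of the theorem
rather than to its proof, but we recall the classical argument for completeness.
Take any minimal balanced realization. As $G$ is scalar, $(A^\top,c^\top,b^\top,d)$
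is another minimal realization, so exactly one invertible $T$ satisfies
$AT=TA^\top$, $b=Tc^\top$, and $cT=b^\top$. So does $T^\top$, whence $T=T^\top$.
The matrix $T\Sigma T$ solves the first equation in~\eqref{eq:lyap}, so
$T\Sigma T=\Sigma$. Thus $H=\Sigma^{1/2}T\Sigma^{1/2}$ satisfies $H^2=\Sigma^2$.
Hence $H$ commutes with $\Sigma$, so $T$ does too, and $T^2=I$. Diagonalizing $T$ by
an orthogonal matrix that commutes with $\Sigma$ gives~\eqref{eq:form} and leaves
$G_r$ unchanged.
\end{remark}

\section{Sharpness of the error bound}\label{sec:main}

The proof uses only~\eqref{eq:form}, the stability of $A$, and elementary linear
algebra. We first delete one state, and then add up the errors.

\subsection{The error from deleting one state}

\begin{lemma}\label{lem:one}
Let $n\ge2$, and let $(A,b,c,d)$ satisfy~\eqref{eq:form} with $A$ stable. Suppose
that $h_j>h_n>0$ for all $j<n$. Then $A^{(n-1)}$ is stable, and
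\[
 |G_n(\ii\omega)-G_{n-1}(\ii\omega)|\le2h_n\quad(\omega\in\R),\qquad
 G_n(0)-G_{n-1}(0)=2s_nh_n .
\]
\end{lemma}

\begin{proof}
Fix $\omega\in\R$ and set $M=\ii\omega I-A$, $R=M^{-1}$, and $x=Rb$.
By~\eqref{eq:form} we have $R^\top=SRS$, and therefore $cR=b^\top R^\top S=x^\top S$.
The Lyapunov equation reads $M\Sigma+\Sigma M^*=bb^\top$. Multiplying by $R$ on the
left and $R^*$ on the right gives $R\Sigma+\Sigma R^*=xx^*$, whose last row is
\begin{equation}\label{eq:row}
 h_jR_{nj}+h_n\overline{R_{jn}}=x_n\overline{x_j},\qquad j=1,\dots,n .
\end{equation}
In particular, $|x_n|^2=2h_n\re R_{nn}$.

\emph{Stability.} Suppose that $R_{nn}=0$. Then $x_n=0$, so~\eqref{eq:row} and
$R^\top=SRS$ give $h_j|R_{nj}|=h_n|R_{jn}|=h_n|R_{nj}|$. Hence $R_{nj}=0$ for
$j<n$ as well, and the invertible matrix $R$ has a zero row. This is impossible, so
\[
 0\ne R_{nn}=\det\bigl(\ii\omega I-A^{(n-1)}\bigr)/\det M
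\]
by Cramer's rule. As $\omega$ was arbitrary, $A^{(n-1)}$ has no eigenvalue on the
imaginary axis. It has none to the right of the axis either: if
$w^*A^{(n-1)}=\lambda w^*$ with $w\ne0$, its Lyapunov equation gives
$2(\re\lambda)\,w^*\Sigma^{(n-1)}w=-|w^*b^{(n-1)}|^2\le0$.

\emph{Error.} Let $e_n$ be the last unit vector and put
$z=x-(x_n/R_{nn})Re_n$. Then $z_n=0$, and $Mz$ agrees with $b$ in its first $n-1$
entries. So the first $n-1$ entries of $z$ form the vector
$(\ii\omega I-A^{(n-1)})^{-1}b^{(n-1)}$, and $G_{n-1}(\ii\omega)=cz+d$. Since
$cRe_n=s_nx_n$,
\[
 G_n(\ii\omega)-G_{n-1}(\ii\omega)=c(x-z)=s_n\frac{x_n^2}{R_{nn}} .
\]
The modulus of this number is $2h_n\re R_{nn}/|R_{nn}|\le2h_n$. For $\omega=0$,
both $x_n$ and $R_{nn}$ are real, so $x_n^2=2h_nR_{nn}$ and the number is
$2s_nh_n$.
\end{proof}

\subsection{Equal signs make the bound an equality}

\begin{theorem}[{\cite[Thm.~3.1]{RDEG}}]\label{thm:main}
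Let $G$ be an asymptotically stable, minimal SISO system of order $n$ in the
balanced form~\eqref{eq:form}, and let $G_r$ be its balanced truncation of order
$r=m_1+\dots+m_k$, where $1\le k<q$. If $s_{r+1}=\dots=s_n$, then
$m_{k+1}=\dots=m_q=1$, the matrix $A^{(r)}$ is stable, and
\[
 \|G-G_r\|_{\Hinf}=2(\sigma_{k+1}+\dots+\sigma_q).
\]
\end{theorem}

\begin{proof}
The entries of $A$ satisfy $a_{lj}=s_js_la_{jl}$, so the $(j,l)$ entry of the
Lyapunov equation is
\begin{equation}\label{eq:entry}
 (h_l+s_js_lh_j)\,a_{jl}=-b_jb_l .
\end{equation}
For $j>r$ the factor in parentheses is positive, because $h_l>h_j$ if $l\le r$ and
$s_js_l=1$ if $l>r$. Thus row $j$ of $A$ is $b_j$ times a vector that depends on
$j$ only through $h_j$ and $s_j$. If two of $h_{r+1},\dots,h_n$ were equal, the
invertible matrix $A$ would have two linearly dependent rows. Hence
$h_r>h_{r+1}>\dots>h_n$, that is, $m_{k+1}=\dots=m_q=1$.

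We can now apply Lemma~\ref{lem:one} to the leading sections of orders
$n,n-1,\dots,r+1$ in turn, each application supplying the stability needed for the
next. So $A^{(r)}$ is stable, and summing the differences $G_m-G_{m-1}$ gives
\begin{equation}\label{eq:sum}
 \|G-G_r\|_{\Hinf}\le2\sum_{m=r+1}^nh_m,\qquad
 G(0)-G_r(0)=2\sum_{m=r+1}^ns_mh_m .
\end{equation}
Since the signs in the second sum agree, the bound is attained at $\omega=0$.
Finally, $h_{r+1},\dots,h_n$ are exactly $\sigma_{k+1},\dots,\sigma_q$.
\end{proof}

\begin{remark}\label{rem:earlier}
The shortest earlier route that we know starts from the trace formula
$G(0)-d=2\tr(S\Sigma)$ of Fernando and Nicholson~\cite{FN83}; see also~\cite{GO99}.
Applied to $G$ and to $G_r$, it gives the second relation in~\eqref{eq:sum}. Lower
bounds of this kind are due to Minh, Batlle, and Fossas~\cite{MBF14} and to Opmeer
and Reis~\cite{OR15}, and it is noted in~\cite[Remark~3.1]{RDEG} that the results
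of~\cite{OR15} can be adapted to give Theorem~\ref{thm:main}. That deduction takes
only a few lines once the theorems of Pernebo--Silverman and Enns are granted. It
needs the former to know that $A^{(r)}$ is invertible, and the latter for the upper
bound. The proof above uses neither theorem, and no trace formula.
\end{remark}

\begin{remark}
Deleting one Hankel singular value at a time and summing is the strategy of
Enns~\cite{Enn84}; see~\cite[Thm.~7.3]{ZDG96}, and~\cite{Red19} for a time-domain
version. The number $1/R_{nn}$ is the Schur complement that appears in his
argument, and $|x_n|^2=2h_n\re R_{nn}$ is a scalar form of a Lyapunov identity used
there. The arXiv version of~\cite{RDEG} dated September 2022 evaluates the block
form of that identity at $\omega=0$. Equation~\eqref{eq:entry} is the entry formula
of Ober's canonical form~\cite{Obe87}. What we add is the use of the resolvent of
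the \emph{unreduced} system together with the sign symmetry. This resolvent is known
to exist from the start, so stability becomes a by-product, and the single
row~\eqref{eq:row} gives both the bound and its attainment.
\end{remark}

\subsection{Two examples with mixed signs}

Once $h_r>h_{r+1}>\dots>h_n$ is known, the derivation of~\eqref{eq:sum} does not
depend on the signs. The first example uses this observation. The second shows why
this strict ordering has to be established first.

\begin{example}
The system in~\cite[Example~3.1]{RDEG} has $\Sigma=\diag(10,1,0.1,0.01)$ and
$S=\diag(1,1,-1,-1)$. By Lemma~\ref{lem:one}, deleting states $4$, $3$, and $2$ in
turn produces the errors $-0.02$, $-0.2$, and $+2$ at $\omega=0$. Hence
$\|G-G_3\|_{\Hinf}=0.02$ and $\|G-G_2\|_{\Hinf}=0.22$. For $r=1$ the terms partly
cancel, and~\eqref{eq:sum} gives $1.78\le\|G-G_1\|_{\Hinf}\le2.22$. The value
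computed in~\cite{RDEG} is $1.780$.
\end{example}

\begin{example}
The realization
\[
 A=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\qquad
 b=c^\top=\begin{bmatrix}0\\ \sqrt2\end{bmatrix},\qquad d=0
\]
is stable and satisfies~\eqref{eq:form} with $\Sigma=I$ and $S=\diag(-1,1)$. Here
$R_{22}=0$ at $\omega=0$, and $A^{(1)}=0$ is not stable. So the strict inequality
$h_j>h_n$ cannot be dropped from Lemma~\ref{lem:one}.
\end{example}

\subsection{The singular perturbation case}

Setting the derivatives of the last $n-r$ states to zero, instead of deleting these
states, gives the \emph{singular perturbation approximation}
\[
 G_r^{\mathrm{sp}}(s)=c(sEE^\top-A)^{-1}b+d,
\]
where $E$ consists of the first $r$ columns of the identity. The next result
is~\cite[Thm.~3.2]{RDEG}; see also~\cite{OR15}. As in those papers, we pass to the
reciprocal system used by Liu and Anderson~\cite{LA89}.

\begin{corollary}
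Under the hypotheses of Theorem~\ref{thm:main},
$\|G-G_r^{\mathrm{sp}}\|_{\Hinf}=2(\sigma_{k+1}+\dots+\sigma_q)$.
\end{corollary}

\begin{proof}
The realization $(A^{-1},A^{-1}b,cA^{-1},0)$ is stable and minimal, and it
satisfies~\eqref{eq:form} with the same $\Sigma$ and $S$. So Theorem~\ref{thm:main}
applies to its transfer function $\widehat G$ and its truncation $\widehat G_r$. For
$s\ne0$ with $\re s\ge0$, the Sherman--Morrison--Woodbury formula gives
\[
 G(1/s)=G(0)-\widehat G(s),\qquad G_r^{\mathrm{sp}}(1/s)=G(0)-\widehat G_r(s).
\]
The map $s\mapsto1/s$ permutes the nonzero points of the imaginary axis, so
$\|G-G_r^{\mathrm{sp}}\|_{\Hinf}=\|\widehat G-\widehat G_r\|_{\Hinf}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For a stable SISO system in sign-symmetric balanced form, deleting a last state with
a simple Hankel singular value $h_n$ preserves stability. It changes the frequency
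response by at most $2h_n$, and by exactly $2s_nh_n$ at frequency zero. If all
deleted states have the same sign, their Hankel singular values are simple and these
changes add without cancellation, which proves the theorem of~\cite{RDEG}. The
argument does not reprove the general stability theorem or error bound, which also
cover several inputs and outputs and repeated discarded values. It shows that
Theorem~\ref{thm:main} does not require them.

\end{document}
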